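# A tight service factor for the path relaxation of the k-level uncapacitated facility location problem with economies of scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the metric k-level uncapacitated facility location problem in which each level has its own cost per unit of distance, and these rates do not increase as one moves away from the clients. When all rates are equal, Aardal, Chudak, & Shmoys showed that the duality gap of the path relaxation is at most 3. They asked how the gap depends on the assumptions made about the objective function.

We show that, with nonincreasing rates and an unrestricted number of levels, the gap is at least
$$\alpha = 1+\min_{r>1}\frac{2r-1}{\ln r}=5.311\ldots$$
In fact, no rounding procedure can guarantee a factor below $\alpha$ on the service cost, even if it may multiply the fixed cost by an arbitrary constant. This bound is tight: we give a randomized rounding algorithm that loses, in expectation, a factor of $\alpha+\epsilon$ on the service cost and a factor depending only on $\epsilon$ on the fixed cost. The duality gap itself is less than 9.11, and it tends to $\alpha$ as the share of fixed costs in the fractional optimum tends to zero.

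## 1 Introduction

In a multi-level distribution system, goods reach a client through a chain of k facilities. The usual model charges the same amount per unit of distance on every leg of the chain. However, a common reason for building such a system is that transport between central depots is cheaper than local delivery. We study the model in which each level has its own rate, and legs farther from the client have rates that are no higher. The same costs arise in a hierarchy of caches in which each level forwards only a fraction of its requests. Guha, Meyerson, & Munagala [7] gave constant performance guarantees for caching problems of this kind.

For equal rates, Aardal, Chudak, & Shmoys [1] rounded a linear program with one variable for each client and each path of facilities, and obtained a 3-approximation algorithm for every k. Byrka & Rybicki [4] and Byrka, Li, & Rybicki [3] used a stronger relaxation to obtain better guarantees for fixed k. Guha & Khuller [6] proved a hardness bound of 1.463 for one level; see Hajiaghayi, Mahdian, & Mirrokni [8] for recent work on that threshold. Krishnaswamy & Sviridenko [9] proved hardness bounds of 1.539 for two levels and 1.61 for general k. We know of no earlier lower bound that exploits unequal rates.

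Two questions from [1] motivate this paper. The first asks for the duality gap of the path relaxation under different assumptions on the objective function. The second asks what can be gained by balancing fixed cost against service cost. For one level, balancing is very effective: at the price of a factor $\gamma\ge 1.68$ on the fixed cost, the factor on the service cost falls to $1+2e^{-\gamma}$ (see Byrka & Aardal [2]), which tends to 1.

We determine the corresponding limit for the path relaxation with nonincreasing rates and arbitrarily many levels. It is $\alpha=5.311\ldots$, and so the guarantee of 3 does not survive economies of scale. The constant arises from two kinds of detours. In a *long* detour, which is the one used in [1], a client reaches an open facility by way of another client. In a *short* detour, it goes up a few levels, meets a chain of open facilities, and walks down to the start of that chain. Our algorithm alternates between the two kinds. Our examples show, roughly speaking, that two short detours cannot be used in succession.

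For the duality gap with no restriction on the fixed costs we do not obtain the exact value, only the bounds $\alpha$ and $10/\ln 3<9.11$. Our lower bound concerns the relaxation, and is not a hardness result.

## 2 The k-level problem with economies of scale

An instance consists of a set $D$ of clients, disjoint sets $F^1,\dots,F^k$ of facilities with union $F$, a fixed cost $f_i>0$ for each $i\in F$, and rates
$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_k>0 .$$
Elements of $F\cup D$ are called *locations*. The distances $d$ between locations are nonnegative and symmetric, and satisfy the triangle inequality. We number the levels starting from the clients, which form level 0; this is the reverse of the order in [1].

Assigning client $j$ to the path $p=(i_1,\dots,i_k)\in P=F^1\times\dots\times F^k$ costs
$$c_{pj}=\sum_{l=1}^k\lambda_l\,d(i_{l-1},i_l),\qquad\text{where } i_0=j .$$
The step from $i_{l-1}$ to $i_l$ is called *leg* $l$. An integer solution opens some facilities and assigns each client to a path of open facilities. Write $f(y)=\sum_i f_iy_i$ and $c(x)=\sum_{p,j}c_{pj}x_{pj}$. The path relaxation of [1] is
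$$z_{LP}=\min\ f(y)+c(x)\tag{1}$$
subject to
$$\sum_{p\in P}x_{pj}=1,\qquad\text{for each } j\in D,\tag{2}$$
$$\sum_{p:\,p\ni i}x_{pj}\le y_i,\qquad\text{for each } j\in D,\ i\in F,\tag{3}$$
$$x\ge0,\quad y\ge 0.\tag{4}$$
The dual can be separated by shortest path computations. Hence, as in [1], an optimal solution with polynomially many positive variables can be found in polynomial time.

The *duality gap* is the supremum, over all k and all instances, of the ratio between the integer optimum and $z_{LP}$. We call $\rho$ an *attainable service factor* if there is a constant $\gamma$ with the following property. For every k, every instance, and every feasible $(x,y)$, there is a random integer solution with expected fixed cost at most $\gamma f(y)$ and expected service cost at most $\rho\,c(x)$.

## 3 The lower bound

We first construct a layered graph in which most clients are forced to make detours, and then compute what these detours cost. The building block pairs a set with the same set minus one element. It comes from the example of Zosin & Khuller [12] for the directed Steiner tree problem. We use one block for every pair of levels, with sizes chosen so that all blocks are effective at once.

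**Description of the graph.** Fix $k\ge2$, lengths $\delta_1,\dots,\delta_k>0$, and parameters $\Gamma\ge1$, $R\ge 1$, and $0<\eta<1$. Integers $N_1,\dots,N_k\ge2$ will be chosen below.

For each pair $(s,t)$ with $1\le s<t\le k$, take a ground set $E_{st}$ of size $N_sN_t$. A *flag* for $(s,t)$ is a pair $(u,S)$ with $u\in S\subseteq E_{st}$ and $|S|=N_s$. Its *view from level* $l$ is
$$\begin{cases}u & \text{if } l=0,\\ (u,S) & \text{if } 0<l<s,\\ S & \text{if } s\le l<t,\\ S\setminus\{u\} & \text{if } t\le l\le k.\end{cases}$$
Let $\Omega$ be the set of vectors that have one flag for each pair $(s,t)$. For $\omega\in\Omega$, let $\pi_l(\omega)$ be the vector of views from level $l$, labeled with $l$. Put $D=\pi_0(\Omega)$ and $F^l=\pi_l(\Omega)$. The graph $G$ has an edge of length $\delta_l$ between $\pi_{l-1}(\omega)$ and $\pi_l(\omega)$, for each $\omega\in\Omega$ and $l=1,\dots,k$.

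The graph is connected. Indeed, every vertex is connected to a client. If two clients differ only in coordinate $(s,t)$, then they reach a common vertex at level $s$, by using a set $S$ that contains both of their elements. We let $d$ be the shortest path metric of $G$.

**The fractional solution.** The set $\Omega_j=\{\omega:\pi_0(\omega)=j\}$ has the same size $K$ for every client $j$. For each $\omega\in\Omega_j$, assign a fraction $1/K$ of client $j$ to the path $(\pi_1(\omega),\dots,\pi_k(\omega))$. Set $y_i=1/K$ for all $i\in F$. Given $u$, the view from any level $l\ge1$ determines $S$. Hence $\pi_l$ is injective on $\Omega_j$, and the solution is feasible.

Let $Y_l=|F^l|/K$ be the total fractional opening at level $l$. It is a product with one factor for each pair $(s,t)$. With $n=N_sN_t$ and $a=N_s$, this factor is the number of views from level $l$ divided by $\binom{n-1}{a-1}$. It equals
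$$N_sN_t\ \text{ if } l<s,\qquad N_t\ \text{ if } s\le l<t,\qquad \frac{n}{n-a+1}\le 2\ \text{ if } l\ge t .$$
Thus $Y_l\le(2N_{l+1}\cdots N_k)^{k^2}$, a bound that does not involve $N_1,\dots,N_l$. We can therefore choose $N_k,N_{k-1},\dots,N_1$, in this order, so that
$$\frac{R\,\Gamma\, Y_l}{N_l}\le\frac{\eta}{k^2},\qquad l=1,\dots,k.\tag{5}$$

**Lemma 1** *Suppose that at most $\Gamma Y_l$ facilities are open at each level $l$. Then all but a fraction $\eta$ of the clients $j$ have the following property. Let $(i_1,\dots,i_k)$ be a path of open facilities, let $i_0=j$, and let $Q_l$ be a walk in $G$ from $i_{l-1}$ to $i_l$. If these walks have at most $R$ edges in total, then for every $1\le s<t\le k$ at least one of the following holds:*

*(a) the walk $Q_1\cdots Q_s$ visits level $t$;*

*(b) the walk $Q_1\cdots Q_t$ visits level 0 at some time after it first visits level $s$.*

**Proof:** Fix $(s,t)$. Coordinate $(s,t)$ of a facility contains a subset of $E_{st}$, which we call the set of that facility. Let $W$ be the union of the sets of the open facilities at level $t$. Call $u\in E_{st}$ *lucky* if $u\in W$, or if $u$ belongs to the set $S$ of an open facility at level $s$ with $|S\setminus W|\le R$.

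There are at most $\Gamma Y_tN_s+\Gamma Y_sR$ lucky elements. By (5), they form a fraction at most $2\eta/k^2$ of $E_{st}$. There are fewer than $k^2/2$ pairs, and so all but a fraction $\eta$ of the clients have no lucky coordinate.

Let $j$ be such a client, and suppose that (a) and (b) both fail for $(s,t)$. Let $u$ be coordinate $(s,t)$ of $j$. Edges between levels below $s$ preserve the element $u$. Hence the first vertex visited at level $s$ has a set $S$ that contains $u$.

Since (b) fails, from that moment until the end of $Q_t$ the walk uses only edges between facilities. Such an edge leaves the set unchanged, unless it joins levels $t-1$ and $t$, in which case one element is added or removed. Since (a) fails, the set of $i_s$ is still $S$. The set of $i_t$ is contained in $W$, and is obtained from $S$ by at most $R$ changes. Therefore $|S\setminus W|\le R$, and $u$ is lucky, a contradiction. ■

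**The cost of the detours.** Let $1<q<3/2$. Choose the lengths so that $\delta_1+\dots+\delta_l=q^l$ for each $l\ge1$, and set $\lambda_l=q^{-l}$. Every assignment of a client costs at least
$$c_0=\sum_{l=1}^k\lambda_l\delta_l=1+(k-1)(1-1/q)\le 1+k\ln q ,$$
and those used in our fractional solution cost exactly $c_0$.

**Lemma 2** *For $l=1,\dots,k$, let $Q_l$ be a walk of length $|Q_l|$ from level $l-1$ to level $l$, each starting where the previous one ends. If (a) or (b) holds for every $s<t$, then*
$$\sum_{l=1}^k\lambda_l|Q_l|\ \ge\ c_0+\frac{3-2q}{q}\,(\alpha-1)\,k\ln q-2 .$$

**Proof:** Let $g_l\ge l$ be the highest level visited by $Q_l$. Call $l$ a *return* if $l\ge2$ and $Q_l$ visits level 0. The walk $Q_l$ crosses each layer of edges between levels $l$ and $g_l$ at least twice. If $l$ is a return, it also crosses each layer below level $l-1$ at least twice. Hence
$$\lambda_l|Q_l|\ \ge\ \lambda_l\delta_l+2\,(q^{\,g_l-l}-1)+\begin{cases}2/q&\text{if $l$ is a return,}\\0&\text{otherwise.}\end{cases}\tag{6}$$

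Define $s_0=1$ and $s_{i+1}=1+\max\{g_l: l\le s_i\}$, and stop upon reaching $s_n=k+1$. The differences $n_i=s_{i+1}-s_i$ are positive and sum to $k$. For each $0\le i<n$, there is an index $l\le s_i$ with $g_l=s_{i+1}-1$, and thus with $g_l-l\ge n_i-1$. These $n$ indices are distinct, since their values $g_l$ are distinct.

Next we count returns. Let $1\le i\le n-2$. By the definition of $s_{i+1}$, condition (a) fails for the pair $(s_i,s_{i+1})$, and so (b) holds. The walk $Q_1\cdots Q_{s_{i-1}}$ stays below level $s_i$. Hence there is a return $l$ with $s_{i-1}<l\le s_{i+1}$. Each index lies in at most two of these ranges, and so there are at least $(n-2)/2$ returns.

Summing (6), we obtain
$$\sum_l\lambda_l|Q_l|-c_0\ \ge\ \sum_{i=0}^{n-1}2\,(q^{\,n_i-1}-1)+\frac{n-2}{q}\ \ge\ \frac1q\sum_{i=0}^{n-1}\big(2q^{\,n_i}-2q+1\big)-2 .$$
Since $2q^{n_i}-1\ge1$, we have
$$2q^{\,n_i}-2q+1\ \ge\ (3-2q)(2q^{\,n_i}-1)\ \ge\ (3-2q)(\alpha-1)\,n_i\ln q ,$$
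where the second inequality is the definition of $\alpha$, applied with $r=q^{n_i}$. Summing over $i$ completes the proof. ■

**Theorem 3** *For every $0<\epsilon<1$ and $\gamma\ge1$, there is an instance with geometrically decreasing rates in which every integer solution of fixed cost at most $\gamma z_{LP}$ has service cost at least $(\alpha-\epsilon)z_{LP}$. In this instance, every optimal fractional solution has fixed cost at most $\epsilon z_{LP}$. The number of levels depends only on $\epsilon$.*

**Proof:** Choose $q$ close to 1, and then $k$ large, so that the bound of Lemma 2 is at least $(\alpha-\epsilon/2)c_0$. Choose $0<\eta\le\epsilon$ so that $(1-\eta)(\alpha-\epsilon/2)\ge(1+\eta)(\alpha-\epsilon)$. Construct the graph with
$$\Gamma=\frac{2\gamma k}{\eta},\qquad R=\frac{\alpha c_0}{\lambda_k\min_l\delta_l},$$
and give each facility at level $l$ the fixed cost $\eta c_0|D|/(kY_l)$.

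Our fractional solution shows that $z_{LP}\le(1+\eta)c_0|D|$. Every fractional solution has service cost at least $c_0|D|$. Hence an optimal one has fixed cost at most $\eta c_0|D|\le\epsilon z_{LP}$.

An integer solution of fixed cost at most $\gamma z_{LP}\le2\gamma c_0|D|$ opens at most $\Gamma Y_l$ facilities at level $l$. Consider a client that has the property in Lemma 1, and realize the legs of its path by shortest walks in $G$. If these walks have more than $R$ edges in total, then the client pays at least $\alpha c_0$. Otherwise it pays at least $(\alpha-\epsilon/2)c_0$, by Lemma 2. The total service cost is therefore at least $(1-\eta)(\alpha-\epsilon/2)c_0|D|\ge(\alpha-\epsilon)z_{LP}$. ■

## 4 The algorithm

We now show that $\alpha$ is the right constant. We first give a simple procedure that bounds the duality gap, and then use it as a backup within the main procedure. Running times are polynomial in the size of the instance and the number of positive variables, where arithmetic on the real thresholds below is counted at unit cost.

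Fix a feasible solution $(x,y)$. A *route* is a client followed by a path to which it is assigned with positive weight. We write $p(l)$ for the location of route $p$ at level $l$, $x_p$ for its weight, and $P_j$ for the set of routes of client $j$. For a set $S$ of routes, $x(S)$ is its total weight. We put $y_j=1$ for each client $j$, so that the routes of any one client through any location $z$ have weight at most $y_z$. The length of the first $b$ legs of $p$ is
$$h_b(p)=\sum_{l=1}^b d(p(l-1),p(l)).$$

We open facilities from level $k$ downwards. Once each level above $b$ has an open facility, let $U_b(z)$ be the least cost of going from location $z$ through open facilities at levels $b+1,\dots,k$, at rates $\lambda_{b+1},\dots,\lambda_k$. Put $U_k=0$ and $\lambda_{k+1}=0$. The triangle inequality gives
$$U_b(z)\le\lambda_{b+1}\,d(z,z')+U_b(z').\tag{7}$$
We use (7) throughout. Since the rates are nonincreasing, it also implies that $U_{b}\le U_{b-1}$. In the end, each client $j$ takes its cheapest open path and pays $U_0(j)$.

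**A simple procedure.** The next lemma combines filtering [10, 11] with the clustering of [1]. The order in which centers are chosen takes into account the cost that remains after level $b$.

**Lemma 4** *Let $0\le a<b\le k$, $\mu\ge\lambda_{a+1}$, and $\mu'\ge\lambda_{b+1}$. Suppose that the facilities above level $b$ have been chosen. In polynomial time, we can randomly open facilities at each of the levels $a+1,\dots,b$ so that facility $i$ is opened with probability at most $3y_i$, and every client $j$ satisfies*
$$\mathrm E\,U_a(j)\le U_b(j)+(3\mu+\mu')L_j,\qquad\text{where } L_j=\sum_{p\in P_j}x_p\,h_b(p).$$

**Proof:** Order $P_j$ by increasing $h_b$, and keep the first third of the weight, splitting a route if necessary. Multiply the retained weights by 3 to obtain a probability distribution. Let $A_j$ and $B_j$ be the mean and the maximum of $h_b$ under this distribution. Then $A_j\le L_j$ and $A_j+2B_j\le3L_j$.

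Scan the clients in increasing order of
$$K_j=\mu B_j+(\mu+\mu')A_j+U_b(j).$$
A client becomes a center if its retained routes share no facility at levels $a+1,\dots,b$ with those of an earlier center. Each center draws a route from its distribution and opens the facilities of that route at these levels. A facility can be opened by only one center, and so it is opened with probability at most $3y_i$.

If center $j'$ draws $p$, then $U_a(j')\le\mu h_b(p)+U_b(p(b))\le(\mu+\mu')h_b(p)+U_b(j')$. Every client $j$ has a center $j'$, possibly itself, with $K_{j'}\le K_j$ and $d(j,j')\le B_j+B_{j'}$. Hence
$$\mathrm E\,U_a(j)\le\mu B_j+K_{j'}\le\mu(A_j+2B_j)+\mu'A_j+U_b(j).\qquad■$$

We group the levels by geometrically spaced thresholds with a random offset, a standard device (see, for example, Goemans & Kleinberg [5]). If $\theta$ is uniform in $[0,1)$, $\kappa>1$, and $\psi\ge0$, then a change of variables gives
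$$\mathrm E\sum_{t\in\mathbb Z}\psi(\kappa^{t+\theta})=\frac1{\ln \kappa}\int_0^\infty\psi(\mu)\,\frac{d\mu}{\mu}.\tag{8}$$

**Theorem 5** *For nonincreasing rates, any feasible $(x,y)$ can be rounded in polynomial time to an integer solution with expected fixed cost at most $3f(y)$ and expected service cost at most $(10/\ln3)\,c(x)$.*

**Proof:** For each threshold $\mu=3^{t+\theta}$, form the group of levels with rates in $(\mu/3,\mu]$. Apply Lemma 4 with $\mu'=\mu/3$ to the nonempty groups, from the highest levels to the lowest, and add the resulting inequalities. A unit of length on a leg of rate $\lambda$ is charged at most $10\mu/3$ for each threshold $\mu<3\lambda$, and nothing for the other thresholds. By (8), its expected total charge is at most $10\lambda/\ln3$. ■

**Description of the main procedure.** Let $r=2.155\ldots$ attain the minimum in the definition of $\alpha$, and fix $0<\eta<1$. For a threshold $\mu$, let $a\le m\le b$ be the numbers of levels whose rates exceed $\mu$, $\mu/r$, and $\mu/r^2$, respectively. Suppose that $a<b$, and that the facilities above level $b$ have been chosen. The procedure *Two Detours* opens facilities at levels $a+1,\dots,b$.

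The *lower segment* of a route $p$ is $p(a),\dots,p(m)$, and its *upper segment* is $p(m),\dots,p(b)$. Let $c'(p)$ and $c''(p)$ be the service costs of these segments. To *open* a segment is to open all of its locations except the first; a segment may consist of a single location. Our target for $U_a(p(a))$ is
$$\Delta(p)=c'(p)+c''(p)+2\mu\,h_m(p)+\frac{2\mu}{r}\big(h_b(p)-h_m(p)\big)+U_b(p(b)).$$
The third term pays for a long detour, and the fourth for a short one. To simplify the description, we scale all rates so that $\mu=1$, and we write $\nu=1/r$. Then $\lambda_{a+1}\le1$ and $\lambda_{b+1}\le\lambda_{m+1}\le\nu$.

*Step 1: the backup.* Apply Lemma 4 with $\mu=\mu'=1$, and let $U^0$ be the function $U_a$ immediately after this step. Later steps only open more facilities, and so in the end $U_m\le U_a\le U^0$. With $L_j$ as in Lemma 4, define
$$\sigma(z)=\min_{j\in D}\big(L_j+d(z,j)\big).$$
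Lemma 4 and (7) imply that every location $z$ satisfies
$$\mathrm E\,U^0(z)\le U_b(z)+4\sigma(z).\tag{9}$$

*Step 2: classes.* For $p\in P_j$, let the *scale* $w(p)$ be the least integer power of 2 that is at least $L_j+h_b(p)$, or 0 if this sum is 0. Then $\sigma(p(l))\le w(p)$ for each $l\le b$, and
$$\sum_{p\in P_j}x_p\,w(p)\le4L_j.\tag{10}$$
Call a level $l\in\{0,\dots,b\}$ *sheltered* on $p$ if $\sigma(p(l))\le\eta\,w(p)$. A route has

- type 1 if some level $l\le m$ is sheltered on it;
- type 2 if no level $l\le m$ is sheltered, but some level $m<l\le b$ is;
- type 3 if no level is sheltered.

Partition the routes of types 2 and 3, over all clients, into *classes*. Two routes belong to the same class if they have the same type, the same scale $w$, and the same value of $\lfloor v/(\eta w)\rfloor$ for each of the six quantities
$$v=h_a(p),\quad h_m(p),\quad h_b(p),\quad c'(p),\quad c''(p),\quad U_b(p(b)).\tag{11}$$
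Put $M=(4/\eta)^7$ and $\beta=(2M/\eta)\ln(1/\eta)$.

*Step 3: upper segments.* For each class of type 3, use linear programming to find weights $\xi_p\ge0$ on its routes, of maximum total, subject to the following constraints: for each location $z$, the routes whose upper segments contain $z$ have $\xi$-weight at most $y_z$. *Select* each route $p$ independently with probability $\min\{1,\beta\xi_p\}$, and open the upper segments of the selected routes.

*Step 4: lower segments.* Treat each class separately, starting with all locations unmarked. A route of the class is *free* if its lower segment contains no marked location. Scan the clients in any order. Let $S$ be the set of free routes of the current client in this class. If $x(S)\ge\eta/M$, make this client a *center*, and mark all locations on the lower segments of the routes in $S$.

For each center, let $S'$ consist of the routes in its set $S$ whose lower segments have an opening cost of at most twice the $x$-weighted average over $S$. If the class has type 2, open the lower segment of one route in $S'$. If it has type 3, open the lower segment of one route in $S'$ whose upper segment meets the upper segment of a selected route of the class. If there is no such route, the center *fails*. The choices in Steps 2–4 are made without regard to the outcome of Step 1.

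**Lemma 6** *The expected fixed cost incurred by* Two Detours *is at most $\gamma\sum_{l=a+1}^b\sum_{i\in F^l}f_iy_i$, where $\gamma=3+M\beta+2M^2/\eta$. Every client $j$ satisfies*
$$\sum_{p\in P_j}x_p\,\mathrm E\,U_a(p(a))\ \le\ \sum_{p\in P_j}x_p\,\Delta(p)+48\,\eta\,\mu L_j .$$

**Proof:** We keep the scaling $\mu=1$. Say that a class *touches* $z$ if $z=p(l)$ for one of its routes $p$, where $l\le m$ for type 2 and $l\le b$ for type 3. In that case $\eta w<\sigma(z)\le w$, which leaves at most $2/\eta$ possible scales $w$. The first five quantities in (11) lie in $[0,w]$, and the sixth is within $w$ of $U_b(z)$. For a given scale, each of them therefore has at most $4/\eta$ rounded values. There are two types, and so each location is touched by at most $M$ classes.

We can now bound the fixed cost. Step 1 contributes the term 3. In Step 3, each class that touches facility $i$ opens it with probability at most $\beta y_i$, which gives the term $M\beta$. In Step 4, constraints (3) show that a center pays at most $2M/\eta$ times the sum of $f_iy_i$ over the facilities above level $a$ that it marks. Within a class, no facility is marked by two centers. This gives the term $2M^2/\eta$.

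Next we show that a center fails with probability at most $\eta$. Markov's inequality gives $x(S')\ge\eta/(2M)$. Let $T$ be the set of routes of the class whose upper segments meet the upper segment of some route in $S'$. We claim that $\xi(T)\ge x(S')$. Otherwise, set $\xi$ to 0 on $T$, and then set $\xi_p=x_p$ for each $p\in S'$. The new weights are feasible, because the routes in $S'$ belong to one client, and they have a larger total. This contradicts the choice of $\xi$. Hence the probability that no route in $T$ is selected is at most $e^{-\beta\eta/(2M)}=\eta$.

We turn to the service cost. Let $p\in P_j$. If $z=p(l)$ with $l\le m$, then (7) and (9) give
$$\mathrm E\,U^0(p(a))\le h_m(p)+\nu h_b(p)+U_b(p(b))+4\sigma(z)\le\Delta(p)+4\sigma(z).\tag{12}$$
Taking $z=j$, we see that the backup serves every route at expected cost at most $\Delta(p)+4L_j$. For a route of type 1, a sheltered level gives the bound $\Delta(p)+4\eta\,w(p)$.

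In each class, the routes of $j$ that are still free after Step 4 have weight less than $\eta/M$. At most $M$ classes touch $j$, and so these routes have total weight at most $\eta$. We use the backup for them.

Any remaining route $p$ has a location on its lower segment that was marked by a center $j'$ of its class. This location lies on a route $p'\in P_{j'}$ of the class. The markings, and hence the choice of $j'$, do not depend on any random choice. Condition on the outcome of Step 3. If $j'$ fails, we use the backup, which is independent of Step 3. Otherwise, $j'$ has opened the lower segment of a route $p''$. We go from $p(a)$ to the marked location, then to $j'$, then to $p''(a)$, and follow that segment. Within a class of scale $w$, each quantity in (11) varies by at most $\eta w$. Hence
$$\begin{aligned}U_a(p(a))&\le \big(h_m(p)-h_a(p)\big)+h_m(p')+h_a(p'')+c'(p'')+U_m(p''(m))\\ &\le 2h_m(p)+c'(p)+U_m(p''(m))+3\eta w .\end{aligned}\tag{13}$$

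If the class has type 3, then the upper segment of $p''$ meets that of a selected route $p^*$. We go up to the meeting point, down to $p^*(m)$, and then follow the open segment. This gives
$$\begin{aligned}U_m(p''(m))&\le\nu\big(h_b(p'')-h_m(p'')\big)+\nu\big(h_b(p^*)-h_m(p^*)\big)+c''(p^*)+U_b(p^*(b))\\ &\le2\nu\big(h_b(p)-h_m(p)\big)+c''(p)+U_b(p(b))+6\eta w .\end{aligned}$$

If the class has type 2, let $z$ be the location of $p''$ at a sheltered level. It lies on the upper segment. Using $U_m(z)\le U^0(z)$ and (9), we get
$$\begin{aligned}\mathrm E\,U_m(p''(m))&\le\nu\,d(p''(m),z)+\nu\,d(z,p''(b))+U_b(p''(b))+4\eta w\\ &\le\nu\big(h_b(p)-h_m(p)\big)+U_b(p(b))+7\eta w .\end{aligned}$$

In both cases, (13) shows that the conditional expectation of $U_a(p(a))$ is at most $\Delta(p)+10\eta w$.

Finally, we sum over $P_j$ with weights $x_p$. By (10), the errors proportional to $w(p)$ total at most $40\eta L_j$. The free routes add at most $4\eta L_j$, and failures add at most another $4\eta L_j$. ■

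**Theorem 7** *For every $0<\epsilon<1$, there is a constant $\gamma(\epsilon)$, polynomial in $1/\epsilon$ and independent of $k$, with the following property. For nonincreasing rates, any feasible $(x,y)$ can be rounded in polynomial time to an integer solution with expected fixed cost at most $\gamma(\epsilon)f(y)$, in which each client $j$ has expected service cost at most $(\alpha+\epsilon)\sum_pc_{pj}x_{pj}$.*

**Proof:** Put $\eta=\epsilon/150$, and use the thresholds $\mu=r^{2(t+\theta)}$. The nonempty groups of levels with rates in $(\mu/r^2,\mu]$ partition the levels. Apply *Two Detours* to these groups, from the highest levels to the lowest. There are at most $k$ groups, and in each of them there are no more classes than routes. Hence the running time is polynomial. The bound on the fixed cost follows from Lemma 6.

Add the service inequalities of Lemma 6 over all groups, and take expectations. The terms $\sum_{p\in P_j}x_p\,\mathrm E\,U_b(p(b))$ telescope, leaving $\mathrm E\,U_0(j)$ on the left. The terms $c'$ and $c''$ sum to the fractional service cost of $j$.

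It remains to bound the other terms. For the threshold $\mu$, the detour terms charge a unit of length on a leg of rate $\lambda$ the amount $2\mu$ if $\mu<r\lambda$, the amount $2\mu/r$ if $r\lambda\le\mu<r^2\lambda$, and nothing otherwise. The error term charges it $48\eta\mu$ if $\mu<r^2\lambda$. By (8) with $\kappa=r^2$, its expected total charge is at most
$$\frac{2r\lambda+2(r-1)\lambda+48\eta r^2\lambda}{2\ln r}=\Big(\frac{2r-1}{\ln r}+\frac{24r^2}{\ln r}\,\eta\Big)\lambda\le(\alpha-1+\epsilon)\lambda ,$$
since $24r^2/\ln r<150$. ■

**Corollary 8** *Consider the path relaxation with nonincreasing rates and an unrestricted number of levels.*

*(i) The infimum of the attainable service factors is $\alpha$.*

*(ii) The duality gap lies between $\alpha$ and $10/\ln 3$.*

*(iii) Restricted to instances that have an optimal fractional solution with $f(y)\le\phi\,z_{LP}$, the duality gap tends to $\alpha$ as $\phi$ decreases to 0.*

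**Proof:** Suppose that $\rho$ is attainable with the constant $\gamma\ge1$. Take the instance of Theorem 3 with $\gamma/\epsilon$ in place of $\gamma$, and round an optimal fractional solution. By Markov's inequality, the fixed cost is at most $(\gamma/\epsilon)z_{LP}$ with probability at least $1-\epsilon$. Hence $\rho\ge(1-\epsilon)(\alpha-\epsilon)$ for every $\epsilon$. Together with Theorem 7, this proves (i).

Theorem 3 with $\gamma=\alpha$ gives the lower bounds in (ii) and (iii). Theorem 5 gives the upper bound in (ii). In (iii), Theorem 7 bounds the gap by $\alpha+\epsilon+\gamma(\epsilon)\phi$ for every $\epsilon$. ■

## 5 Discussion

The main question that we leave open is the exact duality gap when fixed costs form a substantial part of the optimum. We have made no attempt to optimize $\gamma(\epsilon)$. A more economical version of *Two Detours* might well improve the upper bound of $10/\ln3$.

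Lemma 1 does not refer to the rates, and so it can also be applied to other objective functions that increase with the lengths of the legs. Our use of it in Theorem 3 requires many levels and very large instances. It would be useful to know the smallest number of levels for which economies of scale raise the gap above 3.

Finally, we have proved the lower bound only for the relaxation (1)–(4). Relaxations that record the forest structure of integer solutions, such as that of Byrka & Rybicki [4], may behave differently. If they attain a service factor below $\alpha$, then by Corollary 8 this gain cannot be matched by any rounding whose cost is measured against the path relaxation.
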